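\documentclass{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}

\begin{document}
\title{Stochastic Gradient Descent for Linear Predictors:\\
Only Examples Near the Margin Pay the Last-Iterate Logarithm}
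\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a non-smooth $\lambda$-strongly convex function, the last iterate of
Stochastic Gradient Descent (SGD) has error $\Ocal(\log(T)/\lambda T)$, and in
general the logarithm cannot be removed. The usual motivation for this bound is
the support vector machine (SVM). There, however, non-smoothness is felt only by
the examples near the margin, while the others just make the gradient noisy. We
ask which of the two groups is responsible for the logarithm, and prove that the
second is not. If at most a fraction $\omega$ of the examples is expected to lie
within $\log^5(T)/\lambda T$ of the margin of the late iterates, the last iterate has
error $\Ocal((1+\omega^{1/6}\log T)/\lambda T)$, with a constant that does not
depend on the dimension. The bound extends to every convex Lipschitz loss of a
linear predictor, and to the unregularized case. In particular, with its standard
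step sizes and no averaging, SGD is optimal for logistic regression, and for SVMs
whose data do not concentrate near the margin, once $\lambda T$ exceeds a
polylogarithm of $T$. The proof compares SGD, in Wasserstein distance, with a
slightly slower copy of itself.
\end{abstract}

\section{Introduction}

We study Stochastic Gradient Descent (SGD) on the learning problems that
motivated its non-smooth analysis. The goal is to minimize
\begin{equation}\label{eq:F}
F(\bw)=\frac{\lambda}{2}\norm{\bw}^2+\E_z[\phi_z(\inner{\bw,\bx})]
\end{equation}
over $\reals^d$, where an example $z$ specifies a vector $\bx$ in the unit ball
and a convex $1$-Lipschitz loss $\phi_z$. The hinge loss gives the support
vector machine (SVM), and the logistic loss gives logistic regression. Starting
from $\bw_1=\mathbf{0}$, the algorithm draws independent examples
$z_1,z_2,\ldots$ and sets
\[
\bw_{t+1}=\bw_t-\eta_t\left(\lambda\bw_t+\phi'_{z_t}(\inner{\bw_t,\bx_t})\bx_t\right).
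\]
For the hinge loss and $\eta_t=1/\lambda t$, this is the Pegasos algorithm
\cite{pegasos}.

Shamir and Zhang \cite{SZ} proved that the last iterate $\bw_T$ has error
$\Ocal(\log(T)/\lambda T)$ on any strongly convex function, a factor of $\log T$
more than suitable averages \cite{RSS,SZ}. For general functions this factor is
real \cite{HLPR}. It can be removed by step sizes that depend on $T$
\cite{JNN,ZG,LZ}, but not by a schedule fixed independently of $T$
\cite{KS,deFeo}. Additional assumptions help only in part. If the loss is
$\beta$-smooth, the classical analysis removes the logarithm but multiplies the
bound by the condition number $1+\beta/\lambda$ \cite{RSS}, which is usually much
larger. Without strong convexity, the last-iterate bounds for smooth losses keep
the logarithm \cite{ASSK,GCKP}. A small dimension is not enough either, since a
bounded oracle can force a factor of $\log T/\log\log T$ in the plane
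\cite{BCCP}. The closest positive result is due to Cesari and Colomboni
\cite{CC}, who replace $\log T$ by $d^2/\log(ed)$ for i.i.d.\ convex Lipschitz
losses and constant step sizes. This is an improvement only when $d$ is at most
about $\sqrt{\log T}$.

Shamir and Zhang justify their setting by observing that an SVM objective on a
finite training set is non-smooth even at its minimizer. They also note that the
last iterate often does well in practice. These two observations suggest a
question. The kinks that SGD meets belong to the examples near the margin, which
may be a tiny part of the data. Yet the logarithm in the bound multiplies the
entire second moment of the gradient estimate, to which every margin violation
contributes. \emph{Does the sampling noise of all the examples have to be charged
a logarithm, or only the part of the data that sits at a kink?} We show that it is
enough to charge the latter. Our contributions are the following:
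\begin{itemize}
\item For every objective of the form in \eqref{eq:F}, we prove that the last
iterate has error $\Ocal((1+\omega^{1/6}\log T)/\lambda T)$. For the hinge loss,
$\omega$ is the probability that an example falls in a band of half-width
$\log^5(T)/\lambda T$ around the margin of a late iterate. The constant is
absolute. We also treat $\lambda=0$, and suffix averages.
\item For $\beta$-smooth losses, we obtain the optimal rate $\Ocal(1/\lambda T)$
whenever $\beta/\lambda\le T/\log^{11}T$. With $\lambda=0$ and a constant step
size, we obtain the optimal rate $\Ocal(1/\sqrt{T})$. To our knowledge, these are
the first such bounds for general smooth losses of linear predictors that
involve no logarithm, no condition number and no dimension factor.
\item For SVMs, we obtain the rate $\Ocal(1/\lambda T)$ for every symmetric
log-concave feature distribution, with arbitrary labels, once
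$\lambda T\ge\log^{11}T$. On a training set of $n$ examples from such a
distribution, the logarithm is multiplied by $(d\log(n)/n)^{1/6}$.
\end{itemize}

The argument of \cite{SZ}, which builds on \cite{Zhang04}, compares the
trajectory with a frozen earlier iterate. We let the comparator move, as a second
run of SGD that is slightly slower. The idea that two heat flows at nearly equal
speeds stay close in Wasserstein distance comes from geometric analysis
\cite{Kuwada,EKS}, and Wasserstein arguments are standard for Langevin algorithms
\cite{DMM}. Our use of the Hessian of a transport potential follows
\cite{McCann,AJK}. The noise of SGD is discrete, anisotropic and state-dependent,
so these results do not apply directly. We overcome this by blurring the laws of
the iterates with an isotropic Gaussian. Unlike in randomized smoothing
\cite{DBW}, the blur appears only in the analysis.

\section{Preliminaries}\label{sec:prelim}

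Throughout, $C$ denotes an absolute constant whose value may change from line to
line, and $T\ge3$. We assume that $\E|\phi_z(0)|<\infty$ and that $F$ has a
minimizer $\bw^*$. We write $\phi'_z$ for a fixed, jointly measurable choice of
subderivative, which is non-decreasing and has values in $[-1,1]$. The
distribution of $z$ is arbitrary. It may be uniform on a finite training set,
which also covers kernel methods on such a set. We consider two regimes:
\begin{itemize}
\item[(A)] $\lambda>0$ and $\eta_t=1/\lambda t$.
\item[(B)] $\lambda=0$, $\eta_t>0$ is non-increasing, and $t\eta_t$ is
non-decreasing. This includes constant step sizes and $\eta_t\propto1/\sqrt{t}$.
\end{itemize}
In both regimes $1\le\eta_s/\eta_t\le t/s$ for $s\le t$, and
$\norm{\lambda\bw_t}\le1$ by induction. We split the gradient estimate into its
mean and its noise,
\[
\bg(\bw)=\lambda\bw+\E_z[\phi'_z(\inner{\bw,\bx})\bx],\qquad
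\bzeta(\bw,z)=\lambda\bw+\phi'_z(\inner{\bw,\bx})\bx-\bg(\bw).
\]
At the iterates, $\bg$, $\bzeta$ and $\bg+\bzeta$ all have norm at most $2$.

Let $\eta=\eta_T$ and $f_t=\E[F(\bw_t)-F(\bw^*)]$. The usual error bound for an
average over a constant fraction of the final iterates is of order
\[
K=\eta+\frac{1}{\eta T}\max_{T/4\le t\le T}\E\norm{\bw_t-\bw^*}^2 .
\]
In regime (A), we have $\E\norm{\bw_t-\bw^*}^2\le16/\lambda^2t$
(\cite{RSS}, Lemma 1), so $K\le65/\lambda T$. In regime (B), we have
$\E\norm{\bw_t-\bw^*}^2\le\norm{\bw^*}^2+\sum_{i<t}\eta_i^2$, so
$K\le\norm{\bw^*}^2/\eta T+2\eta$ for a constant step size. In both regimes,
\begin{equation}\label{eq:reg}
\lambda\eta\le 1/T\qquad\text{and}\qquad
\lambda\E\norm{\bw_t-\bw^*}^2\le64\eta\quad\text{for } T/4\le t\le T.
\end{equation}

To measure the non-smoothness that SGD encounters, let $\rho=\eta\log^5T$ and
\[
\Omega_z(\bw)=\phi'_z(\inner{\bw,\bx}+\rho)-\phi'_z(\inner{\bw,\bx}-\rho),\qquad
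\omega=\max_{T/2\le t\le T}\E[\Omega_z(\bw_t)],
\]
where $z$ is independent of $\bw_t$. We always have $0\le\omega\le2$. For the
hinge loss $\phi_z(u)=\max\{0,1-yu\}$ with a label $y\in\{\pm1\}$,
$\Omega_z(\bw)$ is at most the indicator of $|y\inner{\bw,\bx}-1|\le\rho$. If
$\phi'_z$ is $\beta$-Lipschitz, then $\omega\le2\beta\rho$.

Finally, $W_2^2(\nu,\nu')$ denotes the minimum of $\E\norm{Y-Y'}^2$ over
couplings of $Y\sim\nu$ and $Y'\sim\nu'$. We use the following theorem of Brenier
and Caffarelli \cite{Brenier,Caff} (see \cite{CEF} for unbounded supports). If
$\nu,\nu'$ have finite second moments and smooth positive densities on
$\reals^d$, then there is a convex $C^2$ function $\psi$ such that $\nabla\psi$
is a diffeomorphism of $\reals^d$, and $Y'=\nabla\psi(Y)$ is an optimal coupling.
The convex conjugate $\psi^*$ then satisfies $\nabla\psi^*(Y')=Y$ and
$\nabla^2\psi^*(Y')=(\nabla^2\psi(Y))^{-1}$.

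\section{Convergence of the Last Iterate}\label{sec:last}

Our main result is the following. We have made no attempt to optimize the
constant or the exponents.

\begin{theorem}\label{thm:last}
In regimes (A) and (B), it holds that
$\E[F(\bw_T)-F(\bw^*)]\le C\left(K+\eta\,\omega^{1/6}\log T\right)$.
In particular, in regime (A),
\[
\E[F(\bw_T)-F(\bw^*)]\le\frac{C\left(1+\omega^{1/6}\log T\right)}{\lambda T}.
\]
\end{theorem}

The idea is easiest to see for a diffusion
$dX=-\nabla F(X)d\tau+\Sigma^{1/2}dB$, although we will not rely on this example.
A copy $X'$ that runs at speed $1-\epsilon$ can be driven by
$\sqrt{1-\epsilon}\,B$. By convexity,
\[
\frac{d}{d\tau}\,\frac12\E\norm{X-X'}^2\le-\epsilon\,\E[F(X)-F(X')]
+\frac12\left(1-\sqrt{1-\epsilon}\right)^2\tr\Sigma .
\]
The noise costs only order $\epsilon^2$. Integrating and letting $\epsilon\to0$
shows that the final value of $\E F(X)$ exceeds its time average by at most
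$\tr\Sigma/8$. For SGD, the obvious way to slow down is to skip an
$\epsilon$-fraction of the examples. This costs order $\epsilon$, which is too
much. \lemref{lem:compare} below recovers the cost $\epsilon^2$, up to an error
controlled by $\omega$.

We start with the bound of \cite{SZ}, in the form that we need.

\begin{lemma}\label{lem:prior}
Let $T/2\le t\le T$ and $T/4\le s\le t$, and let $S_s$ be the average of
$f_s,\ldots,f_t$ with weights $\eta_s,\ldots,\eta_t$. Then
$S_s\le C\left(K+\eta\log\frac{T}{t-s+1}\right)$. In particular,
$f_t\le C(K+\eta\log T)$.
\end{lemma}
\begin{proof}
All step sizes involved lie in $[\eta,4\eta]$. Expanding
$\norm{\bw_{i+1}-\bw}^2$ and using convexity, we have for
$\bw\in\{\bw^*,\bw_s\}$ that
\[
\sum_{i=s}^t\eta_i\,\E[F(\bw_i)-F(\bw)]\le\frac12\E\norm{\bw_s-\bw}^2+2\sum_{i=s}^t\eta_i^2 .
\]
The choice $\bw=\bw^*$ gives $S_{\lceil T/4\rceil}\le CK$. The choice $\bw=\bw_s$
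gives $f_s\ge S_s-8\eta$, and hence $S_{s+1}\le S_s+32\eta/(t-s)$ for $s<t$.
Summing over $s$ gives the result.
\end{proof}

\lemref{lem:prior} already implies \thmref{thm:last} if $T$ is bounded by a
constant, if $K\ge\eta\log T$, or if $\omega$ is at least a positive constant.
For the rest of this section we therefore assume that $T$ exceeds a large
absolute constant, that $f_t\le C\eta\log T$ for all $T/2\le t\le T$, and that
\[
\kappa:=\omega^{2/3}+\log^{-4}T\le4^{-4}.
\]
Let $Z\sim N(\mathbf{0},r^2I)$ be independent of the run, where
$r=\eta/\sqrt{\kappa}$. Since $\omega\le\kappa^{3/2}$ and
$\eta\le r\le\eta\log^2T$, we have
\begin{equation}\label{eq:params}
r\omega\le\eta\kappa,\qquad r^3/\rho^2\le\eta\kappa,\qquad
r^2/\rho^2\le\kappa,\qquad 1/T\le\kappa .
\end{equation}

It is convenient to treat the regularizer separately. The function
\[
H(\bw)=F(\bw)-F(\bw^*)-\frac{\lambda}{2}\norm{\bw-\bw^*}^2
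\]
is convex and non-negative, and $\bh(\bw)=\bg(\bw)-\lambda(\bw-\bw^*)$ is a
subgradient of it. Its Bregman divergence
$B(\by,\bw)=H(\by)-H(\bw)-\inner{\bh(\bw),\by-\bw}$ equals $\E_z[B_z(\by,\bw)]$,
where
\[
B_z(\by,\bw)=\int_{\inner{\bw,\bx}}^{\inner{\by,\bx}}
\left(\phi'_z(u)-\phi'_z(\inner{\bw,\bx})\right)du\ \ge0 .
\]
Writing $\xi=\inner{\by-\bw,\bx}$, the monotonicity of $\phi'_z$ gives
\begin{equation}\label{eq:bregup}
B_z(\by,\bw)\le|\xi|\left(\Omega_z(\bw)+2\cdot\mathbf{1}_{|\xi|>\rho}\right).
\end{equation}

We now put the rounds $t=\lceil T/2\rceil,\ldots,T$ on a continuous clock, in
which round $t$ lasts $\eta_t\in[\eta,2\eta]$ time units. The total duration
$\Theta$ lies in $[\eta T/2,2\eta T]$. If the time $\tau\in[0,\Theta]$ is $s$
units into round $t$, we define
\[
X_\tau=\bw_t-s\,\bg(\bw_t)-\sqrt{\eta_ts}\;\bzeta(\bw_t,z_t),\qquad
e(\tau)=\E[H(\bw_t)],
\]
and let $\nu_\tau$ be the law of $X_\tau+Z$. The path $X_\tau$ is bounded and
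continuous, it passes through the iterates, and $\norm{X_\tau-\bw_t}\le8\eta$.
The next lemma says that the interpolation and the blur have little effect on the
loss. The dimension does not appear, because an example sees $Z$ only through the
scalar $\inner{Z,\bx}$.

\begin{lemma}\label{lem:blur}
Let $\tau$ lie in round $t$, let $\bw=\bw_t$ and $Y=X_\tau+Z$, and let $z$ be an
independent example. Then
\[
\left|\E\inner{\bh(\bw),Y-\bw}\right|\le C\eta\kappa,\qquad
\E[B(Y,\bw)]\le C\eta\kappa,\qquad
\Pr\left(|\inner{Y-\bw,\bx}|>\rho/2\right)\le C\kappa .
\]
\end{lemma}
\begin{proof}
Let $\bg=\bg(\bw)$. Since $\norm{\rho\bg/2}\le\rho$, \eqref{eq:bregup} implies
\[
F(\bw^*)\le F\left(\bw-\frac{\rho}{2}\bg\right)
\le F(\bw)-\frac{\rho}{2}\norm{\bg}^2+\frac{\lambda\rho^2}{8}\norm{\bg}^2
+\rho\,\E_z[\Omega_z(\bw)] .
\]
We have $\lambda\rho\le\log^5(T)/T\le2$, so
$\E\norm{\bg}^2\le4f_t/\rho+4\omega\le C\kappa$. By \eqref{eq:reg}, also
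$\E\norm{\bh(\bw)}^2\le2\E\norm{\bg}^2+C/T\le C\kappa$. The first claim follows,
because $\E[Y-\bw\mid\bw]=-s\bg$ and $s\le2\eta$.

Next, $\xi=\inner{Y-\bw,\bx}$ satisfies $|\xi|\le8\eta+|\inner{Z,\bx}|$, so
$\E[|\xi|^p\mid\bw,z]\le Cr^p$ for $p=1,2,3$. By \eqref{eq:bregup},
$\E[B(Y,\bw)]\le Cr\omega+Cr^3/\rho^2$, and by Markov's inequality,
$\Pr(|\xi|>\rho/2)\le Cr^2/\rho^2$. Now apply \eqref{eq:params}.
\end{proof}

We come to the main step. Let $D(\tau,\tau')=\frac12W_2^2(\nu_\tau,\nu_{\tau'})$,
and let $e_I$ denote the average of $e$ over an interval $I$.

\begin{lemma}\label{lem:compare}
Let $\epsilon\in(0,1/2]$, and let $I=[\tau_0,\tau_1]$ and $I'=[\tau'_0,\tau'_1]$
be subintervals of $[0,\Theta]$ with $\tau'_0\le\tau_0$ and
$|I'|=(1-\epsilon)|I|$. Then
\[
D(\tau_1,\tau'_1)-D(\tau_0,\tau'_0)\le-\epsilon|I|\,(e_I-e_{I'})
+C\eta|I|\left(\epsilon^2+\frac{(\tau_1-\tau'_1)^2}{\Theta^2}+\kappa\right).
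\]
\end{lemma}
\begin{proof}
Let $\tau$ traverse $I$ at unit speed while $\tau'$ traverses $I'$ at speed
$1-\epsilon$. Along this path, $D$ is continuous and $\tau-\tau'$ increases. It
thus suffices to show that whenever $\tau,\tau'$ are interior to rounds $t,t'$,
the upper left derivative of $D$ along the path is at most
\begin{equation}\label{eq:goal}
-\epsilon\left(e(\tau)-e(\tau')\right)
+C\eta\left(\epsilon^2+\frac{(\tau-\tau')^2}{\Theta^2}+\kappa\right).
\end{equation}
Fix such a pair of times, which excludes only finitely many points of the path.

\paragraph{Differentiating the distance.}
Let $\psi$ be the transport potential from $\nu_\tau$ to $\nu_{\tau'}$. Define
\[
U(\ba)=\E\left[\tfrac12\norm{\ba+Z}^2-\psi(\ba+Z)\right],
\]
and define $V$ in the same way with $\psi^*$ in place of $\psi$. These functions
are finite and smooth. Indeed, $\norm{\nabla\psi}\in L^2(\nu_\tau)$, and
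$|\psi(\by)-\psi(\mathbf{0})|\le\norm{\by}(\norm{\nabla\psi(\mathbf{0})}+\norm{\nabla\psi(\by)})$.
Moreover, since $X_\tau$ is bounded, the density of $\ba+Z$ with respect to
$\nu_\tau$ grows at most exponentially, locally uniformly in $\ba$. By
Cauchy--Schwarz we may therefore differentiate the Gaussian kernel under the
integral. Integration by parts (with monotone convergence for
$\nabla^2\psi\succeq0$) gives $\nabla U(\ba)=\ba-\E\nabla\psi(\ba+Z)$ and
$\nabla^2U(\ba)=I-\E\nabla^2\psi(\ba+Z)$. The same applies to $V$.

By the Fenchel--Young inequality,
$D(\sigma,\sigma')\ge\E U(X_\sigma)+\E V(X_{\sigma'})$ for all $\sigma,\sigma'$,
with equality at $(\tau,\tau')$. Hence the upper left derivative of $D$ is at
most
\[
J=\frac{d}{d\tau}\E U(X_\tau)+(1-\epsilon)\frac{d}{d\tau'}\E V(X_{\tau'}),
\]
where $U$ and $V$ are held fixed.

Write $\bw=\bw_t$. Let $z$ be an independent example, let $v$ be independent and
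uniform on $[0,1]$, and put $\bzeta=\bzeta(\bw,z)$ and
$X^v=\bw-s\bg(\bw)-v\sqrt{\eta_ts}\,\bzeta$. In the derivative of $\E U(X_\tau)$,
the noise contributes $-\frac12\sqrt{\eta_t/s}\;\E\inner{\bzeta,\nabla U(X^1)}$.
Since $\bzeta$ has mean zero given $\bw$, we may subtract $\nabla U(X^0)$ and
write the difference as an integral over $v$. This gives
\begin{equation}\label{eq:deriv}
\frac{d}{d\tau}\E U(X_\tau)=-\E\inner{\bg(\bw),\nabla U(X_\tau)}
+\frac{\eta_t}{2}\E\left[\bzeta^\top\nabla^2U(X^v)\,\bzeta\right].
\end{equation}
Let $Y=X_\tau+Z$ and $M=\nabla^2\psi(Y)$. The last term of \eqref{eq:deriv}
evaluates $\nabla^2\psi$ at $Y+\bb$, where $\bb=X^v-X_\tau$ and
$\norm{\bb}\le8\eta$. Since $Z$ is independent of $(\bw,z_t,z,v)$, we can undo
this shift using the Gaussian likelihood ratio
\[
\Lambda=\exp\left(\frac{\inner{Z,\bb}}{r^2}-\frac{\norm{\bb}^2}{2r^2}\right).
\]
The last term of \eqref{eq:deriv} then becomes $\frac12\E[P^\top(I-M)P]$, where
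$P=\sqrt{\eta_t\Lambda}\,\bzeta$. Also, conditionally on $(\bw,z_t,z,v)$,
\begin{equation}\label{eq:hell}
\E\left(\sqrt{\Lambda}-1\right)^2=2\left(1-e^{-\norm{\bb}^2/8r^2}\right)
\le\frac{\norm{\bb}^2}{4r^2}\le16\kappa .
\end{equation}

We now place the second copy on the same probability space. Set
$Y'=\nabla\psi(Y)$, which has law $\nu_{\tau'}$. Given $Y'$, draw
$(\bw',X',Z')$ from the conditional law of $(\bw_{t'},X_{\tau'},Z)$ given
$X_{\tau'}+Z=Y'$, independently of everything else. The pair $(z,v)$ is
independent of all these variables, so we can use the \emph{same} pair in the
computation for the second copy. Let $\bzeta'=\bzeta(\bw',z)$, let $\Lambda'$ be
the corresponding likelihood ratio, and put
$P'=\sqrt{(1-\epsilon)\eta_{t'}\Lambda'}\,\bzeta'$ and $\Delta=Y-Y'$. Since
$\nabla\psi^*(Y')=Y$ and $\nabla^2\psi^*(Y')=M^{-1}$, we get
\begin{align}
J&=-\E\inner{\bg(\bw)-(1-\epsilon)\bg(\bw'),\Delta}
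+\frac12\E\left[P^\top(I-M)P+P'^\top(I-M^{-1})P'\right]\notag\\
&\le-\E\inner{\bg(\bw)-(1-\epsilon)\bg(\bw'),\Delta}+\frac12\E\norm{P-P'}^2,
\label{eq:J}
\end{align}
where we used $P^\top MP+P'^\top M^{-1}P'\ge2\inner{P,P'}$. It remains to bound
the contributions of the noise, the loss and the regularizer to \eqref{eq:J}.

\paragraph{The noise.}
We have $1\le\eta_{t'}/\eta_t\le1+2(t-t')/T$ and $t-t'\le1+(\tau-\tau')/\eta$.
Therefore
\[
\left(\sqrt{\eta_t}-\sqrt{(1-\epsilon)\eta_{t'}}\right)^2
\le C\eta\left(\epsilon^2+\frac{(\tau-\tau')^2}{\Theta^2}+\frac{1}{T^2}\right).
\]
Together with \eqref{eq:hell}, its analog for $\Lambda'$, and the triangle
inequality, this gives
\[
\E\norm{P-P'}^2\le C\eta\left(\epsilon^2+\frac{(\tau-\tau')^2}{\Theta^2}+\kappa
+\E\norm{\bzeta-\bzeta'}^2\right).
\]
Let $u=\inner{\bw,\bx}$, $u'=\inner{\bw',\bx}$ and $u''=\inner{Y',\bx}$. We claim
that
\begin{equation}\label{eq:cross}
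|\phi'_z(u)-\phi'_z(u')|\le\Omega_z(\bw')+\frac{2}{\rho}B_z(Y',\bw)
+2\cdot\mathbf{1}_{|u''-u'|>\rho/2}.
\end{equation}
This is immediate if $|u-u'|\le\rho$ or $|u''-u'|>\rho/2$. Otherwise, suppose
that $u<u'-\rho$, the other case being symmetric. Then $[u,u'']$ contains
$[u'-\rho,u'-\rho/2]$, so
$B_z(Y',\bw)\ge\frac{\rho}{2}(\phi'_z(u'-\rho)-\phi'_z(u))$. Since
$\phi'_z(u')-\phi'_z(u'-\rho)\le\Omega_z(\bw')$, the claim follows.

Given $\bw$ and $\bw'$, the vector $\bzeta-\bzeta'$ is the centered version of
$(\phi'_z(u)-\phi'_z(u'))\bx$. By \eqref{eq:cross} and \lemref{lem:blur},
\[
\E\norm{\bzeta-\bzeta'}^2\le2\,\E|\phi'_z(u)-\phi'_z(u')|
\le C\kappa+\frac{4}{\rho}\E[B(Y',\bw)].
\]
Since $\eta/\rho=\log^{-5}T$ and $T$ is large, we conclude that
\begin{equation}\label{eq:noise}
\frac12\E\norm{P-P'}^2\le C\eta\left(\epsilon^2+\frac{(\tau-\tau')^2}{\Theta^2}+\kappa\right)
+\E[B(Y',\bw)].
\end{equation}

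\paragraph{The loss.}
By the definition of $B$,
\[
-\inner{\bh(\bw),\Delta}=H(\bw')-H(\bw)-B(Y',\bw)
+B(Y',\bw')+\inner{\bh(\bw'),Y'-\bw'}-\inner{\bh(\bw),Y-\bw}.
\]
By \lemref{lem:blur}, the last three terms have expectation at most
$C\eta\kappa$. Exchanging the two copies and using $B\ge0$, we likewise get
$\E\inner{\bh(\bw'),\Delta}\le e(\tau)-e(\tau')+C\eta\kappa$. Hence
\begin{equation}\label{eq:loss}
-\E\inner{\bh(\bw)-(1-\epsilon)\bh(\bw'),\Delta}
\le-\epsilon\left(e(\tau)-e(\tau')\right)-\E[B(Y',\bw)]+C\eta\kappa .
\end{equation}
The Bregman term here cancels the one in \eqref{eq:noise}.

\paragraph{The regularizer.}
The remaining part of \eqref{eq:J} is
$-\lambda\E\inner{\bw-\bw',\Delta}-\lambda\epsilon\,\E\inner{\bw'-\bw^*,\Delta}$.
The vector $\bw-\bw'$ differs from $\Delta-(Z-Z')$ by at most $16\eta$ in norm.
Gaussian integration by parts gives $\E\inner{Z,Y'}=r^2\E\tr M$ and
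$\E\inner{Z',Y}=r^2\E\tr M^{-1}$, so
\[
\E\inner{Z-Z',\Delta}=r^2\,\E\left[2d-\tr M-\tr M^{-1}\right]\le0 .
\]
Thus the remaining part is at most
\begin{equation}\label{eq:regpart}
\lambda\E\left[-\norm{\Delta}^2+\left(16\eta+\epsilon\norm{\bw'-\bw^*}\right)\norm{\Delta}\right]
\le\frac{\lambda}{4}\E\left(16\eta+\epsilon\norm{\bw'-\bw^*}\right)^2
\le C\eta(\kappa+\epsilon^2),
\end{equation}
where the last step uses \eqref{eq:reg}. Adding \eqref{eq:noise},
\eqref{eq:loss} and \eqref{eq:regpart} gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of \thmref{thm:last}]
We count time backwards from the end of the run. For $0\le p<p'\le\Theta$, let
$A(p,p')$ be the average of $e$ over $[\Theta-p',\Theta-p]$, and let
$a(p)=A(0,p)$. Then $a(\eta)=\E[H(\bw_T)]$, and $a(\Theta)\le CK$ by
\lemref{lem:prior}. We will use the identity
\begin{equation}\label{eq:avg}
A(p,p')=a(p')-\frac{p}{p'-p}\left(a(p)-a(p')\right).
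\end{equation}
In each application of \lemref{lem:compare}, the two copies start together, so
$D=0$ initially, and we use $D\ge0$ at the end.

We first treat long suffixes. Let $m=\epsilon\Theta$ with
$\sqrt{\kappa}\le\epsilon\le1/2$. Move the first copy from $\Theta$ to $0$, and
the second from $\Theta$ to $m$. \lemref{lem:compare} gives
$\epsilon\,(a(\Theta)-A(m,\Theta))\le C\eta\epsilon^2$. By \eqref{eq:avg}, this
implies $a(m)\le a(\Theta)+C\eta$. For $m>\Theta/2$, we have $a(m)\le2a(\Theta)$
because $e\ge0$. Hence
\begin{equation}\label{eq:long}
a(m)\le CK\qquad\text{for all }\sqrt{\kappa}\,\Theta\le m\le\Theta .
\end{equation}

Now let $m<\sqrt{\kappa}\,\Theta$. Put $\delta=\kappa^{1/4}\le1/4$, $q=2-\delta$
and $L=m/\delta^2<\Theta$. We build up a lag very slowly, and then increase it
faster for a short time. In the first phase, the copies move from $L$ to $m$ and
from $L$ to $qm$ respectively, which corresponds to
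$\epsilon=\delta^2/(1+\delta)$. In the second phase, they move from $m$ to $0$
and from $qm$ to $m$, which corresponds to $\epsilon=\delta$. The lag never
exceeds $m\le\delta^2\Theta$. The error terms of \lemref{lem:compare} therefore
sum to at most $C\eta(L\delta^4+m\delta^2)\le C\eta m\delta^2$. Dividing by $m$,
we get
\begin{equation}\label{eq:twophase}
(1-\delta)\left(A(m,L)-A(qm,L)\right)+\delta\left(a(m)-A(m,qm)\right)\le C\eta\delta^2 .
\end{equation}
Suppose that $a(m)>a(L)$ and that $\gamma:=a(m)-a(qm)>0$. By \eqref{eq:avg}, we
have $a(m)-A(m,qm)=\frac{q}{q-1}\gamma\ge2\gamma$, and
\[
A(m,L)-A(qm,L)=\left(\frac{qm}{L-qm}-\frac{m}{L-m}\right)\left(a(m)-a(L)\right)
-\frac{qm}{L-qm}\,\gamma\ \ge\ -4\delta^2\gamma .
\]
\eqref{eq:twophase} then gives $(2\delta-4\delta^2)\gamma\le C\eta\delta^2$, so
$\gamma\le C\eta\delta$. In all cases, we have shown that
\begin{equation}\label{eq:step}
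a(m)\le\max\left\{a(L),\ a(qm)+C\eta\kappa^{1/4}\right\}.
\end{equation}

Each use of \eqref{eq:step} multiplies the length of the suffix by at least
$7/4$, and keeps it below $\Theta$. We repeat it until \eqref{eq:long} applies,
and obtain
\begin{equation}\label{eq:final}
a(m)\le CK+C\eta\kappa^{1/4}\log(\Theta/m)\qquad\text{for all }0<m\le\Theta .
\end{equation}
Take $m=\eta$, and use $\Theta\le2\eta T$ and
$\kappa^{1/4}\le\omega^{1/6}+1/\log T$. The theorem follows, since
$f_T\le a(\eta)+32\eta$ by \eqref{eq:reg}.
\end{proof}

For $\eta_t\propto1/\sqrt{t}$, the quantity $K$ can itself be of order
$\log(T)/\sqrt{T}$, because the iterates may drift away from $\bw^*$. That
logarithm has a different cause, and is unavoidable on an unbounded domain even
in one dimension \cite{BCC}.

\section{Suffix Averaging}\label{sec:suffix}

Let $\bar{\bw}^\alpha_T$ be the average of the last $\alpha T$ iterates, where
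$\alpha T$ is a positive integer. The bound of \cite{SZ} for this scheme contains
a factor $\log(1/\alpha)$. It is discounted in the same way.

\begin{theorem}\label{thm:suffix}
In regimes (A) and (B), for $\alpha\le1/2$, it holds that
\[
\E[F(\bar{\bw}^\alpha_T)-F(\bw^*)]\le C\left(K+\eta\,\omega^{1/6}\log(1/\alpha)\right).
\]
\end{theorem}
\begin{proof}
By convexity, it suffices to bound the average of the last $\alpha T$ values
$f_t$. This is at most twice their average with weights $\eta_t$. In the three
cases set aside after \lemref{lem:prior}, that lemma gives the result. Otherwise,
let $m\ge\alpha T\eta$ be the duration of the last $\alpha T$ rounds. The
weighted average is at most $a(m)+32\eta$, and we apply \eqref{eq:final} with
$\Theta/m\le2/\alpha$.
\end{proof}

\section{Smooth Losses and Support Vector Machines}\label{sec:applications}

The quantity $\omega$ depends on the trajectory, but it can often be bounded from
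the data alone. We begin with smooth losses, such as the logistic loss, the
Huber loss and the smoothed hinge loss.

\begin{corollary}\label{cor:smooth}
Suppose that every $\phi'_z$ is $\beta$-Lipschitz. In regime (A), if
$\lambda T\ge\beta\log^{11}T$, then
\[
\E[F(\bw_T)-F(\bw^*)]\le\frac{C}{\lambda T}.
\]
In regime (B), for a constant step size with $\beta\eta\log^{11}T\le1$,
\[
\E[F(\bw_T)-F(\bw^*)]\le C\left(\frac{\norm{\bw^*}^2}{\eta T}+\eta\right).
\]
\end{corollary}
\begin{proof}
In both cases $\omega\le2\beta\eta\log^5T\le2\log^{-6}T$. Apply
\thmref{thm:last}.
\end{proof}

If $\norm{\bw^*}\le R$ and $\eta=R/\sqrt{T}$, the second bound is $CR/\sqrt{T}$,
the minimax rate. The first bound is attained, up to the constant, by the loss
$\phi_z(u)=u$ with $\bx$ uniform on two opposite unit vectors. There the error of
$\bw_T$ is exactly $1/(2\lambda(T-1))$.

We turn to the hinge loss. Call a distribution of examples \emph{spread} if, for
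every $\bw$, the law of $|\inner{\bw,\bx}|$ restricted to $(0,\infty)$ has a
non-increasing density. Nothing is assumed about the labels. This holds whenever
$\bx$ is symmetric and log-concave, in any dimension and with any covariance.

\begin{corollary}\label{cor:svm}
Consider the hinge loss in regime (A), with $T\ge4$.
\begin{enumerate}
\item If the distribution is spread and $\lambda T\ge\log^{11}T$, then
$\E[F(\bw_T)-F(\bw^*)]\le C/\lambda T$.
\item Draw a training set of $n\ge2$ independent examples from a spread
distribution on $\reals^d$, and let $F$ be the SVM objective on this set. With
probability at least $1-1/n$ over the training set, for all $\lambda,T$ with
$\lambda T\ge\log^{11}T$,
\[
\E[F(\bw_T)-F(\bw^*)]\le\frac{C}{\lambda T}
\left(1+\left(\frac{d\log n}{n}\right)^{1/6}\log T\right).
\]
\item For an arbitrary distribution, suppose that $p\ge0$ and $b>0$ satisfy
$\Pr(|y\inner{\bw^*,\bx}-1|\le s)\le p+bs$ for all $s>0$. If
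$T\ge(b/\lambda)^2\log^{18}T$, then
\[
\E[F(\bw_T)-F(\bw^*)]\le\frac{C\left(1+p^{1/6}\log T\right)}{\lambda T}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In the first two parts, $\rho\le\log^{-6}T\le1/2$. A non-increasing density on
$(0,\infty)$ is at most $1/u$ at the point $u$. Hence, for a spread distribution
and every $\bw$,
\[
\Pr\left(|y\inner{\bw,\bx}-1|\le\rho\right)\le\frac{2\rho}{1-\rho}\le4\log^{-6}T .
\]
With \thmref{thm:last}, this proves the first part.

For the second part, these events are slabs in the variable $y\bx$, and slabs
have VC dimension at most $Cd$. By the relative deviation inequality of Vapnik
and Chervonenkis (\cite{BBL}, Theorem 5.1), with probability at least $1-1/n$,
every slab has empirical mass at most twice its probability plus
$Cd\log(n)/n$. On this event, $\omega\le8\log^{-6}T+Cd\log(n)/n$.

For the third part, if $|y\inner{\bw_t,\bx}-1|\le\rho$, then either
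$|y\inner{\bw^*,\bx}-1|\le\rho+s$ or $\norm{\bw_t-\bw^*}>s$. By Markov's
inequality, $\omega\le p+b(\rho+s)+32/(\lambda^2Ts^2)$. Taking $s=1/(b\log^6T)$
gives $\omega\le p+C\log^{-6}T$.
\end{proof}

The second part concerns the piecewise quadratic objective considered in
\cite{SZ}. Although it is non-smooth, the last iterate has the optimal rate as
long as $n/\log n\ge d\log^6T$, which allows many passes over the data. In the
third part, $p$ plays the role of the fraction of examples lying exactly on the
optimal margin. Support vectors that strictly violate the margin do not count
towards it.

\section{Discussion}\label{sec:discussion}

For linear predictors, we have shown that sampling noise alone does not make the
last iterate worse than an average. The logarithm of \cite{SZ} is multiplied by a
power of the mass of examples near a kink of the loss, and it disappears when
this mass is polylogarithmically small. No change to the algorithm is needed, and
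the dimension plays no role. The linear structure enters through
\lemref{lem:blur} and \eqref{eq:cross}. It lets us blur all directions enough to
hide the discreteness of the noise, while moving each prediction only slightly.

Our results have several limitations. They are upper bounds, and we do not claim
that the exponent $1/6$ or the width $\eta\log^5T$ is sharp. With the present
exponents, the bounds describe rates and are not numerically informative at
practical values of $T$. It is natural to ask whether $\omega^{1/6}$ can be
replaced by $\omega$, which would charge each example only for its own share of
the logarithm. The analysis also concerns unconstrained SGD. A projection acts
like a kink that is shared by all the examples, and it would be interesting to
know for which domains it is harmless. Finally, our comparison is between laws
and gives bounds in expectation. A high-probability version seems to require a
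further idea.

\end{document}
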